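# Root Invariance of (VaR, CoVaR) Forecasts and Spherical Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate GARCH models specify a conditional covariance matrix, but forecasts of the Value-at-Risk (VaR) and the conditional VaR (CoVaR) also require a square root of that matrix. Spherical shocks make the choice of root irrelevant. We ask which other shocks do. Fix a single pair of probability levels $(\alpha,\beta)$ with $\beta>1/2$. We show that (VaR, CoVaR) is the same for all roots of every covariance matrix if and only if the shock distribution is spherical outside the ball whose radius is the VaR of a shock component. For three or more assets, hyperplanes must have probability zero. For two assets, we require a positive, locally bounded density, and either $\alpha\notin(1/4,3/4)$ or an infinitely differentiable density. A counterexample shows that the bivariate result fails without a density. We also give shocks for which VaR, Expected Shortfall and marginal expected shortfall are root-invariant at all levels from $\beta$ upwards, while CoVaR is root-invariant at none of them.

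**Keywords:** CoVaR, Multivariate GARCH, Spherical Distributions, Systemic Risk, Volterra Equations

**JEL classification:** C14 (Semiparametric and Nonparametric Methods); C32 (Multiple Time-Series Models); C58 (Financial Econometrics); G17 (Financial Forecasting and Simulation)

## 1 Motivation

The Value-at-Risk (VaR) describes the risk of one position on its own. Supervisors also need to know how losses spread, and a leading measure for this purpose is the CoVaR of Adrian and Brunnermeier (2016). In the version of Girardi and Ergün (2013), it is a quantile of one loss given that another loss exceeds its VaR. CoVaR forecasts are commonly obtained from multivariate GARCH models, such as that of Engle (2002).

These models describe a conditional covariance matrix $H_t$. To produce a forecast, the user must also choose a root $\Sigma_t$ with $\Sigma_t\Sigma_t'=H_t$. Dimitriadis and Hoga (2022) point out that the CoVaR depends on this choice, which is one of their reasons for modeling (VaR, CoVaR) directly. In their example with independent Student $t$ shocks, the symmetric root gives a CoVaR of about 9.76 and the Cholesky root one of about 9.10. They also note that the ambiguity disappears for spherical shocks.

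Is sphericity needed? If the entire predictive distribution is to be free of the root, then it is, by definition. But a (VaR, CoVaR) forecast consists of two numbers, computed at one pair of probability levels. One might expect many non-spherical shocks to leave these two numbers unchanged. For the VaR alone this is true. Its root invariance says that one halfspace depth region of the shock is a ball (see Nagy, Schütt and Werner, 2019, for these regions), and Example 2 below shows how little this implies. Related econometric work tests for spherical shocks (Francq, Jiménez-Gamero and Meintanis, 2017) or identifies the root from independent non-Gaussian shocks (Hafner, Herwartz and Maxand, 2022). To our knowledge, it has not been determined when the root matters for (VaR, CoVaR).

Our first main contribution is to answer this question. Under the conditions listed in the abstract, root invariance at one pair of levels holds exactly when the shock is spherical outside its VaR ball. Inside the ball, its distribution is unrestricted. Hence, invariance at one pair of levels carries over to all higher stress levels. For three or more assets and a positive, continuous density with a polynomial envelope, invariance of the CoVaR alone already gives the same conclusion.

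Our second main contribution is the uniqueness argument for two assets, which is the setting of Dimitriadis and Hoga (2022) and by far the harder case. Root invariance prescribes the probabilities of a family of planar wedges. As in Cormack (1963), we expand the density in circular harmonics and obtain Volterra equations. Wedge and cone transforms are also studied in tomography, e.g., by Ambartsoumian and Latifi Jebelli (2016). Schiefeneder and Haltmeier (2016) treat kernels with zeros on the diagonal, which arise here as well. Two difficulties are specific to our problem. The wedges depend on the unknown distribution, and financial shocks lack the rapid decay that classical support theorems require (Helgason, 1999; Boman and Lindskog, 2009). Our proof needs no decay beyond integrability.

Section 2 defines root invariance and Section 3 characterizes it. Section 4 gives examples and Section 5 concludes. The proofs of the theorems and the corollary are in the Appendix.

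## 2 Modeling Framework

### 2.1 The CoVaR

Throughout, $\alpha\in(0,1)$ and $\beta\in(1/2,1)$ are fixed, and $\gamma=(1-\alpha)(1-\beta)$. For losses $X$ and $Y$, let $\operatorname{VaR}_\beta(X)$ be the lower $\beta$-quantile of $X$. Let $\operatorname{CoVaR}_{\alpha|\beta}(X,Y)$ be the lower $\alpha$-quantile of $Y$ given the stress event $\{X\ge\operatorname{VaR}_\beta(X)\}$. The conditional means of $X$ and $Y$ given this event are the Expected Shortfall (ES) and the marginal expected shortfall (MES).

We mainly study the pair (VaR, CoVaR), because CoVaR forecasts are evaluated jointly with the underlying VaR forecasts (Fissler and Hoga, 2024).

### 2.2 Root Invariance

Let the losses on $d\ge2$ assets be $\Sigma_t\varepsilon_t$. Here, $\Sigma_t$ is known at time $t-1$, and the shock $\varepsilon_t$ is independent of the past with distribution $\mu$. Since we condition on the past, we drop the time index. We write $(X,Y)'$ for the first two components of $\Sigma\varepsilon$, and set

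$$v=\operatorname{VaR}_\beta(\varepsilon_1),$$

where $\varepsilon_1$ is the first component of $\varepsilon$.

**Definition 1.** The distribution $\mu$ is *root-invariant* at $(\alpha,\beta)$ if, for every positive definite $H$, the pair $\big(\operatorname{VaR}_\beta(X),\operatorname{CoVaR}_{\alpha|\beta}(X,Y)\big)$ is the same for all $\Sigma$ with $\Sigma\Sigma'=H$. It is *tail-spherical* at $\beta$ if its restriction to $\{x:\|x\|>v\}$ is invariant under all orthogonal matrices.

The first two rows of $\Sigma$ can be written as $\sigma_Xu'$ and $\sigma_Yw'$ with unit vectors $u$ and $w$. The volatilities $\sigma_X,\sigma_Y$ and the correlation $\rho=u'w$ are determined by $H$. The other roots are $\Sigma O$ with orthogonal $O$. As $O$ varies, $(u,w)$ runs through all pairs of unit vectors with inner product $\rho$.

By positive homogeneity, root invariance therefore means that for some function $c^*$ and all unit vectors with $|u'w|<1$,

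$$\operatorname{VaR}_\beta(u'\varepsilon)=v,\qquad \operatorname{CoVaR}_{\alpha|\beta}(u'\varepsilon,w'\varepsilon)=c^*(u'w).\tag{1}$$

If hyperplanes have probability zero, (1) implies

$$\mu\{u'x\ge v\}=1-\beta,\qquad \mu\{u'x\ge v,\ w'x\ge c^*(u'w)\}=\gamma.\tag{2}$$

Applying the first equation to $u$ and $-u$ shows that $v>0$.

## 3 Characterization of Root Invariance

### 3.1 Main Result

**Assumption 1.**

(i) The shock has mean zero and identity covariance matrix, and every affine hyperplane has $\mu$-measure zero.

(ii) If $d=2$, then $\mu$ has a positive, locally bounded Lebesgue density $f$, and at least one of the following holds: (a) $\alpha\notin(1/4,3/4)$; (b) $f$ is infinitely differentiable.

The moment conditions in item (i) only serve to make $H$ a covariance matrix. The proof of Theorem 1 does not use them. Item (ii)(a) covers the levels used in practice, such as $\alpha=0.9$ or $\alpha=0.95$, without any smoothness. Item (ii)(b) covers every $\alpha$. Example 3 shows that item (ii) cannot be dropped.

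**Theorem 1.** *Suppose Assumption 1 holds. Then $\mu$ is root-invariant at $(\alpha,\beta)$ if and only if it is tail-spherical at $\beta$.*

**Proof:** See Appendix A.

Sufficiency is easy, since no stress event reaches into the VaR ball. The content of the theorem is necessity.

For $d\ge3$, one face of a wedge can be rotated while the hyperplane containing the other stays fixed. This reduces the problem to the conditional-mean characterization of sphericity by Nimmo-Smith (1979) and Eaton (1986).

For $d=2$, no such rotation exists. We first show that each non-constant harmonic of $f$ vanishes at large radii, and then continue this conclusion inwards. The continuation may meet radii at which the Volterra equation degenerates. Item (ii) lets us pass these radii.

### 3.2 Additional Results

**Corollary 1.** *Suppose Assumption 1 holds and $\mu$ is root-invariant at $(\alpha,\beta)$.*

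*(a) The distribution $\mu$ is root-invariant at every $(\alpha',\beta')$ with $\alpha'\in(0,1)$ and $\beta'\in[\beta,1)$. The ES and MES at these stress levels are also free of the root.*

*(b) If the components of $\varepsilon$ are independent with positive, continuous densities, then $\varepsilon$ is standard normal.*

*(c) If $\mu$ has a real-analytic density on $\mathbb R^d$, then it is spherical.*

**Proof:** See Appendix C.

Part (b) shows that the example of Dimitriadis and Hoga (2022) is not special. Within its scope, any non-Gaussian choice of independent components produces an ambiguity. Part (c) applies, for instance, to finite mixtures of normal or Student $t$ distributions.

With at least three assets and a regular density, invariance of the VaR need not be assumed.

**Theorem 2.** *Let $d\ge3$. Suppose $\mu$ has a positive, continuous density with $f(x)\le K(1+\|x\|)^{-d-\delta}$ for some $K,\delta>0$. If, for every positive definite $H$, $\operatorname{CoVaR}_{\alpha|\beta}(X,Y)$ is the same for all roots of $H$, then $\mu$ is tail-spherical at $\beta$.*

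**Proof:** See Appendix C.

**Remark 1.** Tail-sphericity says that, given $\|\varepsilon\|>v$, the direction $\varepsilon/\|\varepsilon\|$ is uniform and independent of $\|\varepsilon\|$. This is the hypothesis to examine when judging whether the root matters. A test of full sphericity may reject because of central observations that play no role for the forecasts.

## 4 Examples

All examples are bivariate. We use polar coordinates $(r,\theta)$ and write $z=x_1+\mathrm ix_2$.

**Example 1 (The center is unrestricted).** Start from the standard normal density and add $\eta\,b(r)\cos3\theta$. Here, $b\neq0$ is smooth with compact support in $(0,v)$, and $\eta>0$ is small. This changes neither the first two moments nor the distribution outside the VaR ball. The resulting shock is root-invariant but not spherical.

**Example 2 (CoVaR detects what VaR, ES and MES miss).** Let $f_\nu$ be the standardized spherical Student $t$ density with $\nu>2$ degrees of freedom and VaR equal to $v$. Take an integer $k\ge\nu+2$ and a smooth function $b$ that vanishes near zero and equals one on $[v,\infty)$. For small $\eta>0$,

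$$f=f_\nu+\eta\,b(r)\operatorname{Re}z^{-k}$$

is a smooth, positive density with the same first two moments as $f_\nu$. The function $z^{-k}$ is the classical counterexample to the support theorem for the Radon transform (Helgason, 1999).

By contour integration, $\int_{\mathbb R}(A+Bs)(y+\mathrm is)^{-k}\,ds=0$ for all $y\ge v$ and all constants $A,B$. A rotation only multiplies $z^{-k}$ by a constant. Hence, for every root and every level $\beta'\ge\beta$, the VaR, ES and MES under $f$ equal those under $f_\nu$. They are all root-invariant.

In contrast, Theorem 1 shows that the CoVaR is root-invariant at no $(\alpha,\beta')$ with $\beta'\ge\beta$. This can be confirmed directly. Consider a wedge in $\{x_1\ge v\}$ with vertex $z_0$ and unit edge directions $e_1,e_2\in\mathbb C$. Two integrations give

$$\int_{\text{wedge}}z^{-k}\,dx=\frac{|\operatorname{Im}(\bar e_1e_2)|\,z_0^{2-k}}{(k-1)(k-2)\,e_1e_2}\ne0.$$

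So the probability of the wedge oscillates as it is rotated, and the CoVaR depends on the root for every $H$.

**Example 3 (Two assets need more than Assumption 1 (i)).** Let $\alpha$ and $\beta$ be rational. Choose $k\ge3$ such that $k(1-\beta)$ and $k\gamma$ are integers. For $\alpha=\beta=0.95$, one may take $k=400$. Let $\varepsilon=\sqrt2(\cos\Theta,\sin\Theta)'$, where $\Theta$ has density $(1+\tfrac12\cos k\theta)/(2\pi)$. Then Assumption 1 (i) holds.

An arc whose angle is a multiple of $2\pi/k$ has the same probability as under the uniform distribution on the circle. Now consider the events in (2) for the uniform distribution. The stress event is an arc of angle $2\pi(1-\beta)$. The second event is either an arc of angle $2\pi\gamma$, or the stress arc with an arc of angle $2\pi(1-\beta-\gamma)$ removed.

All these angles are multiples of $2\pi/k$, and all quantiles involved are unique. Thus $\mu$ has the same (VaR, CoVaR) as the uniform distribution and is root-invariant. It is not tail-spherical, because $v<\sqrt2$. By Theorem 1, no such example exists for $d\ge3$.

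## 5 Conclusion

Under Assumption 1, the square root of the covariance matrix is irrelevant for (VaR, CoVaR) exactly when the shocks are spherical outside their VaR ball. One pair of probability levels thus constrains the directional structure of the whole tail. Outside this class, a forecaster must justify the root, estimate it, or model (VaR, CoVaR) directly.

Our results concern invariance over all roots. They do not characterize when two particular roots agree. Two bivariate questions also remain open: whether Theorem 1 holds for non-smooth densities when $\alpha\in(1/4,3/4)$, and whether Theorem 2 extends to $d=2$.

# Appendix

## Notation

We write $\bar\mu$ for the average of $\mu$ over all rotations. The Chebyshev polynomials $T_k$ and $U_{k-1}$ are defined by $T_k(\cos\omega)=\cos k\omega$ and $U_{k-1}(\cos\omega)\sin\omega=\sin k\omega$. They satisfy

$$T_k'=kU_{k-1},\qquad U_{k-1}(1)=k,\qquad (1-x^2)T_k''-xT_k'+k^2T_k=0.$$

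For $r\ge v$, we put $\chi(r)=\arccos(v/r)$.

## A Proof of Theorem 1

### A.1 Sufficiency

Let $\mu$ be tail-spherical. Then $v>0$, since otherwise $\mu$ would be spherical, which forces $v>0$.

Up to a null set, the event $\{u'\varepsilon\ge v\}$ lies in $\{\|\varepsilon\|>v\}$. It therefore has probability $1-\beta$ for every $u$, and the distribution of $(u'\varepsilon,w'\varepsilon)$ on it depends only on $u'w$.

The uniform distribution on a sphere of radius greater than $v$ charges every slab $\{v-\delta<u'x<v\}$. Hence $v$ is the lower $\beta$-quantile of $u'\varepsilon$, and (1) follows. ∎

### A.2 Necessity for Two Assets

Let $d=2$ and let $\mu$ be root-invariant. The density of $\bar\mu$ is $f_0(\|x\|)$, with $f_0$ positive and locally bounded. Put $g_0(r)=rf_0(r)$ and $G_0(r)=\int_r^\infty g_0$. For $y\ge0$, define

$$\Pi(y)=\bar\mu\{x_1\ge y\}=2\int_y^\infty g_0(r)\arccos(y/r)\,dr .$$

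Then $\Pi(v)=1-\beta$. For $p\in(0,1)$, let $q_p>v$ solve $\Pi(q_p)=p(1-\beta)$.

For $\varphi\in(0,\pi)$, let $u_\varphi=(\cos\varphi,\sin\varphi)'$ and $u_\varphi^\perp=(-\sin\varphi,\cos\varphi)'$. Consider the wedge

$$W(\varphi,c)=\{x:\ x_1\ge v,\ u_\varphi'x\ge c\}.$$

Its vertex is $(v,y_0)'=cu_\varphi+s_0u_\varphi^\perp$ and has norm $\tau$, where

$$y_0=\frac{c-v\cos\varphi}{\sin\varphi},\qquad s_0=y_0\cos\varphi-v\sin\varphi,\qquad\tau=\sqrt{v^2+y_0^2}.$$

Its edges are $\{(v,y)':y\ge y_0\}$ and $\{cu_\varphi+su_\varphi^\perp:s\le s_0\}$. Define

$$\psi(r)=\arccos(c/r),\qquad I=\int_{-\infty}^{s_0}f_0\big(\sqrt{c^2+s^2}\big)\,ds.$$

A circle of radius $r>\tau$ around the origin meets each edge once. It therefore meets the wedge in the arc of polar angles

$$\varphi-\psi(r)\le\theta\le\chi(r).\tag{A.1}$$

Fix $p\in\{\alpha,1-\alpha\}$. Since $f_0>0$, there is a unique $c=c(\varphi)$ with $\bar\mu(W(\varphi,c))=p(1-\beta)$. A dot denotes differentiation with respect to $\varphi$ along this curve.

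**Lemma 1.** *The function $c(\varphi)$ is continuously differentiable, with*

$$\dot c=-G_0(\tau)/I<0,\qquad L:=s_0-\dot c>0.$$

*The part of the curve on which $y_0>0$ can be parametrized in a continuously differentiable way by $\tau\in(v,\infty)$. On this part, $\omega:=\chi(\tau)-\varphi\in(-\pi,\pi/2)$ satisfies $c=\tau\cos\omega$, $s_0=\tau\sin\omega$ and*

$$\frac{d\omega}{d\tau}=\frac{\cot\chi(\tau)}{\tau}+\frac{\sin\varphi}{L\sin\chi(\tau)}>0.\tag{A.2}$$

*As $\tau\to\infty$, we have $\varphi\to0$, $c\to q_p$ and $\dot c\to0$.*

From now on, $\varphi,c,\dot c,s_0,L$ and $\omega$ are functions of $\tau$. They also depend on $p$.

Fix $k\ge1$ and define

$$f_k(r)=\frac1{2\pi}\int_0^{2\pi}f(r\cos\theta,r\sin\theta)e^{-\mathrm ik\theta}\,d\theta.$$

Let $g$ be the real or the imaginary part of $rf_k(r)$, and put $G(r)=\int_r^\infty g$. Since $|g|\le g_0$, the function $g$ is integrable and locally bounded.

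**Lemma 2.** *For all $\tau>v$,*

$$\int_\tau^\infty\big[e^{\mathrm ik(\chi(r)-\varphi)}-e^{-\mathrm ik\psi(r)}\big]g(r)\,dr+2\mathrm i\,\mathbb 1_{\{\omega>0\}}\int_c^\tau\sin(k\psi(r))\,g(r)\,dr=0\tag{A.3}$$

*and*

$$\int_\tau^\infty N(\tau,r)g(r)\,dr=0,\qquad N(\tau,r):=k\sin\big(k(\chi(r)-\varphi)\big)-\frac{\dot c}{r}T_k'(c/r).\tag{A.4}$$

*Moreover, $N(\tau,\tau)=kU_{k-1}(\cos\omega)L/\tau$.*

**Lemma 3.** *$G(\tau)=0$ for all sufficiently large $\tau$.*

**Lemma 4.** *Let $G=0$ on $[R,\infty)$. Suppose $\int_\tau^R\mathcal N(\tau,r)g(r)\,dr=0$ for all $\tau<R$ close to $R$, where $\mathcal N$ and $\partial_r\mathcal N$ are continuous and possibly complex-valued. Then $G$ vanishes on a left neighborhood of $R$ in each of the following cases:*

*(a) $\mathcal N(R,R)\ne0$.*

*(b) As $\tau\uparrow R$, $\mathcal N(\tau,\tau)=(a+o(1))(\tau-R)$ with $a\ne0$, and $G(\tau)=O((R-\tau)^m)$ for some $m\ge0$ with $m+1>|\partial_r\mathcal N(R,R)/a|$.*

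**Lemma 5.** *Let $p\ge3/4$ and $R>q_{1-p}$. Then, at $\tau=R$, we have $\omega>0$ and $\Lambda:=-\dot c/s_0\in(0,2)$.*

Lemmas 1–5 are proved in Appendix B.

**Proof of Theorem 1 (necessity for $d=2$):** It suffices to show that $G=0$ on $[v,\infty)$. Then all $f_k$ with $k\ne0$ vanish almost everywhere on $(v,\infty)$, so that $f$ is radial there.

By Lemma 3, there is a smallest $R\ge v$ such that $G=0$ on $[R,\infty)$. Suppose that $R>v$. We show that $G$ vanishes on a left neighborhood of $R$, which is a contradiction.

Choose $p$ as follows. Under Assumption 1 (ii)(b), take $p=1-\alpha$. Otherwise, let $p_-=\min\{\alpha,1-\alpha\}\le1/4$. Take $p=p_-$ if $R\le q_{p_-}$, and $p=1-p_-$ if $R>q_{p_-}$.

If $U_{k-1}(\cos\omega(R))\ne0$, then (A.4) and Lemma 4 (a) finish the proof. We may thus assume that, at $\tau=R$,

$$\sin k\omega=0\qquad\text{and}\qquad\omega\ne0.$$

Near $R$, we have $N(\tau,\tau)=k\sin(k\omega)L/s_0$. By (A.2), $N(\tau,\tau)=(a+o(1))(\tau-R)$, where

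$$a=k^2\cos(k\omega)\,\frac L{s_0}\,\frac{d\omega}{d\tau}\Big|_{\tau=R}\ne0.\tag{A.5}$$

**Case 1: $f$ is infinitely differentiable.** Then $g$ is infinitely differentiable and vanishes on $[R,\infty)$. Hence $G(\tau)=O((R-\tau)^m)$ for every $m$, and Lemma 4 (b) applies.

**Case 2: $R>q_{p_-}$ and $p=1-p_-$.** We evaluate all quantities at $\tau=R$ and write $\chi=\chi(R)$. By Lemma 5, $0<\omega<\chi<\pi/2$ and $L/s_0=1+\Lambda$ with $0<\Lambda<2$.

Since $\sin\varphi=\sin\chi\sin\omega\,(\cot\omega-\cot\chi)$, equations (A.2) and (A.5) give

$$a=\frac{k^2\cos k\omega}{R}\,(\cot\omega+\Lambda\cot\chi).$$

Differentiating the kernel in (A.4) yields

$$\partial_rN(\tau,r)=k^2\cos\big(k(\chi(r)-\varphi)\big)\frac{\cot\chi(r)}r+\dot c\Big[\frac{T_k'(c/r)}{r^2}+\frac{c\,T_k''(c/r)}{r^3}\Big].\tag{A.6}$$

We have $T_k'(\cos\omega)=0$, and hence $T_k''(\cos\omega)=-k^2\cos(k\omega)/\sin^2\omega$. Inserting $\dot c=-\Lambda R\sin\omega$ gives

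$$\partial_rN(R,R)=\frac{k^2\cos k\omega}{R}\,(\cot\chi+\Lambda\cot\omega).$$

Because $0<\cot\chi<\cot\omega$, it follows that

$$0<\frac{\partial_rN(R,R)}a=\frac{\cot\chi+\Lambda\cot\omega}{\cot\omega+\Lambda\cot\chi}\le\max\{1,\Lambda\}<2.$$

As $g$ is locally bounded, $G(\tau)=O(R-\tau)$. Lemma 4 (b) applies with $m=1$.

**Case 3: $R\le q_{p_-}$, $p=p_-$ and $\omega(R)<0$.** For $\tau$ near $R$, the second term in (A.3) is absent and $|c|<\tau$. The kernel of the first term is smooth in $(\varphi,c,r)$ there and vanishes at $r=\tau$. Differentiating with respect to $\varphi$, as in the proof of Lemma 2, gives $\int_\tau^R\mathcal N(\tau,r)g(r)\,dr=0$ with

$$\mathcal N(\tau,r)=-\mathrm ik\Big[e^{\mathrm ik(\chi(r)-\varphi)}+\frac{\dot c\,e^{-\mathrm ik\psi(r)}}{\sqrt{r^2-c^2}}\Big].$$

At $r=\tau$, we have $\psi=-\omega$ and $\sqrt{r^2-c^2}=-s_0$. Hence $\mathcal N(\tau,\tau)=-\mathrm ik\,e^{\mathrm ik\omega}L/s_0\ne0$, and Lemma 4 (a) applies.

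**Case 4: $R\le q_{p_-}$, $p=p_-$ and $\omega(R)>0$.** For $\tau\ge R$, we have $\omega>0$ by (A.2), and the first term in (A.3) vanishes. As $\tau$ increases from $R$ to infinity, $c$ moves continuously from $R\cos\omega(R)<R$ to $q_{p_-}\ge R$. Thus, for all $x<R$ close to $R$,

$$0=\int_x^R\sin\big(k\arccos(x/r)\big)g(r)\,dr=\int_x^R\sqrt{r-x}\,E(x,r)g(r)\,dr.$$

Here, $E(x,r)=\sqrt{r+x}\,U_{k-1}(x/r)/r$ is smooth and $E(R,R)>0$.

Multiply by $(x-\xi)^{-1/2}$ and integrate over $x\in(\xi,R)$. Fubini's theorem gives

$$\int_\xi^R(r-\xi)\widetilde E(\xi,r)g(r)\,dr=0,\qquad\widetilde E(\xi,r)=\int_0^1\sqrt{\frac{1-y}y}\,E\big(\xi+y(r-\xi),r\big)\,dy.$$

Differentiating in $\xi$ produces an equation with smooth kernel $-\widetilde E+(r-\xi)\partial_\xi\widetilde E$. This kernel is non-zero at $(R,R)$, so Lemma 4 (a) applies. ∎

### A.3 Necessity for Three or More Assets

The following lemma is the characterization of Nimmo-Smith (1979) and Eaton (1986).

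**Lemma 6.** *Let $\kappa$ be a finite measure with finite first moment on a Euclidean space of dimension at least two. Suppose $\int e'y\,\mathbb 1_{\{n'y\ge y_0\}}\,\kappa(dy)=0$ for all orthonormal $e,n$ and all $y_0\in\mathbb R$. Then $\kappa$ is spherical.*

**Proof of Theorem 1 (necessity for $d\ge3$):** We proceed in four steps.

**Step 1: Smoothing.** Let $Q$ be a random rotation that is independent of $\varepsilon$ and has a continuous density $h$ with respect to Haar measure. Let $\mu_h$ be the distribution of $Q\varepsilon$. Both $\mu_h$ and $\bar\mu$ satisfy (2), and $\mu_h\le(\max h)\,\bar\mu$.

For a unit vector $\theta_0$, the vector $Q\theta_0$ has a density on the unit sphere that is jointly continuous in its argument and in $\theta_0$. Hence, in polar coordinates,

$$\mu_h(dx)=F(r,\theta)\,m(dr)\,\sigma(d\theta).$$

Here, $m$ is the distribution of $\|\varepsilon\|$, $\sigma$ is uniform on the unit sphere, and $F$ is bounded, measurable and continuous in $\theta$.

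**Step 2: Choice of a wedge.** Fix orthonormal vectors $u,n,e$ and $y_0\in\mathbb R$. For $\varphi\in(0,\pi)$, put

$$w=u\cos\varphi+n\sin\varphi,\qquad c=v\cos\varphi+y_0\sin\varphi,\qquad W=\{u'x\ge v,\ w'x\ge c\}.$$

The mass $\bar\mu(W)$ is continuous in $\varphi$. It tends to $1-\beta$ as $\varphi\downarrow0$ and to $0$ as $\varphi\uparrow\pi$. Choose $\varphi$ such that it equals $\gamma$.

The wedge $W$ and the wedge in (2) with the same $u,w$ are nested. They therefore differ by a $\bar\mu$-null set. Since $\mu_h\le(\max h)\bar\mu$, we obtain $\mu_h(OW)=\gamma$ for every rotation $O$.

**Step 3: Rotation of one face.** Let

$$u_a=w\cos\varphi+(u-w\cos\varphi)\cos a+e\sin\varphi\sin a.$$

This is the image of $u$ under a rotation that fixes $w$. Hence $\mu_h\{u_a'x\ge v,\ w'x\ge c\}=\gamma$ for all $a$.

We differentiate at $a=0$ on each sphere of radius $r>v$. The spherical caps $\{\theta:u_a'\theta\ge v/r\}$ and $\{\theta:u'\theta\ge v/r\}$ differ by a set of $\sigma$-measure $O(|a|)$, uniformly in $r$. Dominated convergence therefore justifies differentiation under the integral over $r$.

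The boundary of the cap corresponds to the points $x=vu+y$ with $y=\sqrt{r^2-v^2}\,\xi$, where $\xi$ is a unit vector in $u^\perp$. At these points, $w'x\ge c$ is equivalent to $n'y\ge y_0$, and equality holds only on a null set of $\xi$. The derivative of $u_a'\theta$ at $a=0$ is $\sin\varphi\;e'y/r$. It follows that

$$\int e'y\,\mathbb 1_{\{n'y\ge y_0\}}\,\kappa_u(dy)=0,$$

where $\kappa_u$ is the image under $(r,\xi)\mapsto y$ of

$$\mathbb 1_{\{r>v\}}\,r^{-1}(1-v^2/r^2)^{(d-3)/2}\,F\big(r,(vu+y)/r\big)\,m(dr)\,\sigma_u(d\xi).$$

Here, $\sigma_u$ is uniform on the unit sphere of $u^\perp$. The measure $\kappa_u$ is finite and has a finite first moment. By Lemma 6, it is spherical.

**Step 4: Conclusion.** Apply this to a countable dense set of vectors $u$ and, for each of them, to a countable dense set of rotations of $u^\perp$. By continuity of $F(r,\cdot)$, for $m$-almost every $r>v$ the function $F(r,\cdot)$ is constant on every set $\{\theta:u'\theta=v/r\}$.

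Since $d\ge3$, any two unit vectors at an angle of at most $2\chi(r)$ lie in a common set of this form. So $F(r,\cdot)$ is constant, and $\mu_h$ is spherical on $\{\|x\|>v\}$.

Finally, let $Q$ converge in distribution to the identity. The restrictions of $\mu_h$ to $\{\|x\|>v\}$ converge weakly to that of $\mu$, which is therefore spherical. ∎

## B Proofs of Lemmas 1–6

**Proof of Lemma 1:** Let $M(\varphi,c)=\bar\mu(W(\varphi,c))$. Integrating along lines parallel to the second edge gives $\partial_cM=-I$. With $s(r)=\sqrt{r^2-c^2}$,

$$I=\int_\tau^\infty\frac{g_0(r)}{s(r)}\,dr+2\cdot\mathbb 1_{\{s_0>0\}}\int_{|c|}^\tau\frac{g_0(r)}{s(r)}\,dr.\tag{B.1}$$

Only radii $r\ge v$ occur here, so $1/s(r)\le\{v(r-|c|)\}^{-1/2}$. Since $g_0$ is locally bounded and integrable, $I$ is finite and continuous in $(\varphi,c)$.

Next, $M$ is the integral against $g_0(r)\,dr$ of the angle that the wedge cuts from the circle of radius $r$. For fixed $c$, this angle is 1-Lipschitz in $\varphi$. For $r>\tau$, its derivative is $-1$ by (A.1). For $r<\tau$, its derivative is zero, because the two boundary lines do not cross in the closed disc of radius $r$. Hence $\partial_\varphi M=-G_0(\tau)$, which is continuous.

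The implicit function theorem now gives $\dot c=-G_0(\tau)/I$. Since $\int_{-\infty}^{s_0}sf_0(\sqrt{c^2+s^2})\,ds=-G_0(\tau)$, the number $\dot c$ is the centroid of the second edge. (This is a form of Dupin's classical theorem on floating bodies.) In particular, $\dot c<s_0$, that is, $L>0$.

Differentiating $y_0\sin\varphi=c-v\cos\varphi$ gives $\dot y_0=-L/\sin\varphi<0$. For fixed $c$, $M(\varphi,c)$ tends to $\Pi(\max\{c,v\})$ as $\varphi\downarrow0$, and to $\bar\mu\{v\le x_1\le-c\}$ as $\varphi\uparrow\pi$. By monotonicity in $c$, the respective limits of $c(\varphi)$ are $q_p>v$ and $-q_{1-p}<-v$. Thus $y_0$ decreases from $+\infty$ to $-\infty$.

For $y_0>0$, the vertex has polar coordinates $(\tau,\chi(\tau))$. This gives the formulas for $c$ and $s_0$. It also gives $d\varphi/d\tau=-\sin\varphi/(L\sin\chi(\tau))$, and hence (A.2).

For large $\tau$, we have $s_0>0$ and $0<c<q_p$. By (B.1), $I\ge\int_{q_p}^\infty g_0(r)r^{-1}\,dr>0$. Since $G_0(\tau)\to0$, we obtain $\dot c\to0$. ∎

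**Proof of Lemma 2:** Write $W=W(\varphi,c)$. We first show that $\mu(OW)=p(1-\beta)$ for every orthogonal $O$.

For $p=1-\alpha$, this is (2), because averaging over rotations shows that $c^*(\cos\varphi)=c(\varphi)$. For $p=\alpha$, apply (2) to $(u,-w)$, take the complement within the stress event, and average in the same way.

Let $R_a$ be the rotation by the angle $a$. The $k$-th Fourier coefficient of the constant function $a\mapsto\mu(R_aW)$ vanishes. Thus

$$\iint_Wrf_k(r)e^{\mathrm ik\theta}\,d\theta\,dr=0.$$

The same argument applies to the mirror image of $W$ in the first axis. After complex conjugation, it gives this equation with $\overline{f_k}$ in place of $f_k$. Therefore,

$$\iint_Wg(r)e^{\mathrm ik(\theta-\varphi)}\,d\theta\,dr=0.$$

For $r>\tau$, the range of $\theta$ is given by (A.1). Since $y_0>0$, the first edge does not enter the open disc of radius $\tau$. The second edge enters it if and only if $s_0>0$, that is, $\omega>0$. If $\omega\le0$, the wedge misses the open disc. If $\omega>0$, it meets the circle of radius $r\in(c,\tau)$ in the arc $|\theta-\varphi|\le\psi(r)$, and it misses all smaller circles. Integrating over $\theta$ and multiplying by $\mathrm ik$ gives (A.3).

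As $g$ is real, the real part of (A.3) is

$$\int_\tau^\infty\big[\cos\big(k(\chi(r)-\varphi)\big)-T_k(c/r)\big]g(r)\,dr=0.$$

The bracket vanishes at $r=\tau$. Its derivative with respect to $\varphi$ along the curve is $N(\tau,r)$, which is bounded in $r\ge v$, locally uniformly in $\tau$. We may therefore differentiate under the integral. No boundary term arises, because $g$ is locally bounded. This gives (A.4).

Finally, $N(\tau,\tau)=kU_{k-1}(\cos\omega)(\sin\omega-\dot c/\tau)=kU_{k-1}(\cos\omega)L/\tau$. ∎

**Proof of Lemma 3:** Integration by parts in (A.4) gives

$$N(\tau,\tau)G(\tau)=-\int_\tau^\infty\partial_rN(\tau,r)G(r)\,dr.$$

Let $\tau\to\infty$. By (A.6) and $\dot c\to0$,

$$\int_\tau^\infty|\partial_rN(\tau,r)|\,dr\le k^2\Big(\frac\pi2-\chi(\tau)\Big)+o(1/\tau)=\frac{k^2v+o(1)}\tau.$$

For large $\tau$, we have $L>s_0>0$, and so $|N(\tau,\tau)|\ge k|\sin k\omega|$. Moreover,

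$$\frac\pi2-\omega=\arcsin(c/\tau)=\frac{q_p+o(1)}\tau.$$

Hence $|\sin k\omega|\to1$ for odd $k$, and $|\sin k\omega|=(kq_p+o(1))/\tau$ for even $k$. In both cases, $|N(\tau,\tau)|\ge(k^2q_p+o(1))/\tau$.

Since $v<q_p$, there are $\lambda<1$ and $\tau_1$ such that $|G(\tau)|\le\lambda\sup_{r\ge\tau}|G(r)|$ for all $\tau\ge\tau_1$. As $G$ is bounded, it vanishes on $[\tau_1,\infty)$. ∎

**Proof of Lemma 4:** Integration by parts gives

$$\mathcal N(\tau,\tau)G(\tau)=-\int_\tau^R\partial_r\mathcal N(\tau,r)G(r)\,dr.$$

In case (a), $|G(\tau)|\le C\int_\tau^R|G|$ near $R$ for some constant $C$, and Gronwall's inequality applies.

In case (b), choose $B$ with $|\partial_r\mathcal N(R,R)/a|<B<m+1$. On a sufficiently short interval $[\tau_1,R)$,

$$|G(\tau)|\le\frac B{R-\tau}\int_\tau^R|G(r)|\,dr.$$

The supremum $S$ of $|G(\tau)|/(R-\tau)^m$ over this interval is finite and satisfies $S\le BS/(m+1)$. Hence $S=0$. ∎

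**Proof of Lemma 5:** All quantities are evaluated at $\tau=R$. By assumption,

$$3\Pi(R)<3(1-p)(1-\beta)\le p(1-\beta)=\bar\mu(W).\tag{B.2}$$

If $\omega\le0$, both edge directions have a non-negative inner product with the vertex. Then $W$ lies in a half-plane at distance $R$ from the origin, and $\bar\mu(W)\le\Pi(R)$. This contradicts (B.2). Therefore $\omega\in(0,\pi/2)$ and $\Lambda>0$.

Since $W\subset\{u_\varphi'x\ge c\}$, (B.2) also gives $\Pi(c)>3\Pi(R)$. Put $\vartheta(r)=\arccos(R/r)$ for $r>R$, and $\vartheta(r)=0$ otherwise. Then

$$\int_c^\infty[\psi(r)-3\vartheta(r)]\,g_0(r)\,dr>0.\tag{B.3}$$

By (B.1), $2s_0I-G_0(R)=\int_c^\infty\zeta g_0$, where

$$\zeta(r)=\begin{cases}4s_0/s(r),&c<r<R,\\ 2s_0/s(r)-1,&r>R.\end{cases}$$

We claim that $\omega\zeta\ge\psi-3\vartheta$. Together with (B.3), this gives $G_0(R)<2s_0I$, which is $\Lambda<2$.

For $c<r<R$, the claim follows from $\psi\le\omega$ and $s(r)\le s_0$.

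For $r>R$, we have $\cos\psi=\cos\omega\cos\vartheta$ and $\omega\le\psi<\pi/2$. As $\sin(x)/x$ decreases on $(0,\pi/2)$,

$$\frac{s_0}{s(r)}=\frac{\cos\vartheta\sin\omega}{\sin\psi}\ge\frac\omega\psi\cos\vartheta.$$

Viewed as a function of $\vartheta\in[0,\pi/2]$, $\psi$ satisfies $|\psi'|\le1$ and $\psi''=(1-\psi'^2)\cot\psi\ge0$. Its values at the endpoints are $\omega$ and $\pi/2$. By convexity, $\psi-\omega\le\vartheta(1-2\omega/\pi)$. Likewise, $1-\cos\vartheta\le2\vartheta/\pi$. Consequently,

$$\begin{aligned}\psi-\omega\zeta&\le\psi+\omega-\frac{2\omega^2}\psi\cos\vartheta\\&=(\psi-\omega)\Big(1+\frac{2\omega}\psi\Big)+\frac{2\omega^2}\psi(1-\cos\vartheta)\\&\le3\vartheta\Big(1-\frac{2\omega}\pi\Big)+\frac{4\omega\vartheta}\pi\le3\vartheta.\end{aligned}$$

This proves the claim. ∎

**Proof of Lemma 6:** The image of the signed measure $e'y\,\kappa(dy)$ under $y\mapsto n'y$ is zero. The Fourier transform $\widehat\kappa$ is continuously differentiable, and so $e'\nabla\widehat\kappa(\lambda n)=0$ for all $\lambda\in\mathbb R$ and all $e\perp n$. Thus $\widehat\kappa$ is constant on spheres. ∎

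## C Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2:** As in Section 2.2, the hypothesis means that $\operatorname{CoVaR}_{\alpha|\beta}(u'\varepsilon,w'\varepsilon)=c^*(u'w)$. Write $v(u)=\operatorname{VaR}_\beta(u'\varepsilon)$ and $P_u=\{x:u'x=v(u)\}$.

The envelope ensures that integrals of $(1+\|x\|)f(x)$ over hyperplanes converge locally uniformly in the hyperplane. Hence, probabilities of half-spaces and of wedges with non-parallel faces are continuously differentiable in their parameters. By the implicit function theorem, $v(\cdot)$ is continuously differentiable, and $x_u:=\nabla v(u)$ is the centroid of $f$ on $P_u$.

Repeat Steps 2 and 3 of Appendix A.3 with $\mu$ in place of $\bar\mu$ and $\mu_h$, and with $v(u)$ in place of $v$. Since $f>0$, the threshold chosen in Step 2 equals $c^*(\cos\varphi)$. Therefore,

$$\mu\{u_a'x\ge v(u_a),\ w'x\ge c^*(\cos\varphi)\}=\gamma\qquad\text{for all }a.$$

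Differentiating at $a=0$ gives

$$\int_{P_u\cap\{n'x\ge y_0\}}e'(x-x_u)f(x)\,dx=0$$

for all orthonormal $u,n,e$ and all $y_0$. By Lemma 6, the restriction of $f$ to $P_u$ is a function of $\|x-x_u\|$.

Now let $u$ and $\tilde u$ be non-parallel unit vectors. On $P_u\cap P_{\tilde u}$, which has dimension $d-2\ge1$, the function $f$ is symmetric about the projections of both $x_u$ and $x_{\tilde u}$. A positive integrable function has at most one center of symmetry. So the projections coincide, and $x_u-x_{\tilde u}\in\operatorname{span}(u,\tilde u)$. Thus any two non-parallel lines of the family $x_u+\mathbb Ru$ intersect.

Three pairwise intersecting lines with linearly independent directions have a common point. Fix three such lines of the family, with common point $x_0$. Every unit vector is linearly independent of some two of their directions, so every line of the family passes through $x_0$.

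It follows that the gradient of $v(u)-u'x_0$ is parallel to $u$. This function is therefore a constant $v_0$ on the unit sphere, and $x_u=x_0+v_0u$. Since $\beta>1/2$, we have $v_0>0$.

The density of $\varepsilon-x_0$ is now constant on each set $\{\|x\|=r,\ u'x=v_0\}$. As in Step 4 of Appendix A.3, it is radial on $\{\|x\|>v_0\}$. By Appendix A.1,

$$c^*(u'w)=w'x_0+c_0(u'w)$$

for some function $c_0$. Replacing $(u,w)$ by $(-u,-w)$ shows that $x_0=0$. Hence $v_0=v$ and $\mu$ is tail-spherical. ∎

**Proof of Corollary 1:** By Theorem 1, $\mu$ is tail-spherical at $\beta$.

(a) It is then tail-spherical at every $\beta'\ge\beta$. By Appendix A.1, the VaR at level $\beta'$ and the distribution of $(X,Y)'$ given the corresponding stress event do not depend on the root.

(b) By continuity, $f(x)=h(\|x\|^2)$ for $\|x\|>v$ and some positive function $h$. Let $f_1$ be the density of the first component. Evaluating $f$ at $(x_1,\sqrt y,0,\dots,0)'$ with $y>v^2$ gives

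$$\frac{f_1(x_1)}{f_1(0)}=\frac{h(x_1^2+y)}{h(y)}.$$

Hence $\ell(z)=h(z+y)/h(y)$ does not depend on $y$, and $\ell(z+\tilde z)=\ell(z)\ell(\tilde z)$ for $z,\tilde z\ge0$. Being continuous, $\ell$ is an exponential function. So $f_1$ is a centered normal density, and its variance is one. The same argument applies to every component.

(c) For orthogonal $O$, the real-analytic function $f(Ox)-f(x)$ vanishes on $\{\|x\|>v\}$, and hence everywhere. ∎
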